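# EXACT REALIZATION FOR TRANSFORMERS BY POLYNOMIAL INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the exact realization theorem of *Approximation Theory for Transformers* (Anonymous, 2026), by which a positional softmax transformer computes a weight-sharing family of shallow networks exactly. (i) We prove the whole statement, for every activation, input, and admissible architecture, including the dependence on the parameters. (ii) One direct construction replaces the special case and five reductions of the original proof. (iii) The number of heads of dimension $t$ used to gather $n$ tokens in $\mathbb R^d$ improves from $n\lceil d/t\rceil$ to $\lceil nd/\min\{t,d\}\rceil$. The idea is to regard the rows of the input as polynomials, and to let the $k$th head of the network evaluate the next $t$ of them at the point $k$.

## 1 INTRODUCTION

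### 1.1 Main results

Anonymous (2026) derives universality and approximation rates for transformers from one result, Theorem 3.2 of that paper. It says that a sufficiently large transformer reproduces, at each token, a shallow network of the whole input sequence. The proof given there first treats $n$ heads of dimension $d$ and one particular model width, by inverting a mixing matrix and inducting over the blocks. It then modifies this transformer in five steps, which adjust the widths, the head dimension, the number of heads, the depth, and the unused dimensions. In this manuscript, we write down the weights directly in the prescribed architecture.

**Heads as polynomial evaluations.** Each of the $d$ rows of an input $X\in\mathbb R^{d\times n}$ is the coefficient list of a polynomial of degree less than $n$. A head that gives position $j$ the score $j\log k$ evaluates such polynomials at $k$, up to a known factor. We number the heads consecutively through the network, give head $k$ the point $k$, and let the heads run through the rows cyclically. Any sufficiently long run of heads then sees each polynomial at $n$ distinct points, and so determines $X$ (Lemma B.1).

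**Exact realization.** This argument does not depend on whether $t$ divides $d$, or on where one block ends and the next begins. Consequently no head has to be sliced and no block has to be split. The theorem (Theorem 3.2) follows by choosing the output projections and assigning hidden units to blocks. We use only two outside facts: a polynomial of degree less than $n$ with $n$ distinct zeros vanishes, and an injective linear map has a linear left inverse.

**Head count.** Because no head coordinates are lost to slicing, $\lceil nd/\min\{t,d\}\rceil$ heads suffice. This is the smallest number of fixed-attention heads whose outputs can determine the input (Section 3.2).

### 1.2 Relation to the state of the art

**Exact realization.** The closest work is Anonymous (2026, Appendix B.1), and several ingredients of our proof come from it:

- the division of a token state into four parts;
- constant queries and positional keys, with the softmax averaging undone by the output projection;
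- the grouping of hidden units, and the storage of either the input or the current group's linear terms, the latter updated by differences.

Its Example B.2 already uses geometric attention weights and a Vandermonde matrix. Up to the choice of points, that example is the case of $n$ heads of dimension $d$ in our Lemma B.1. Our contribution is to give *every* head its own point and to choose the values cyclically, so that one interpolation argument serves all architectures. No result of that paper is used in our proof. The preprint of the same title (de Feo, 2026, Theorem 3.3) states an extension to masked attention, again with a mixing matrix and $n\lceil d/t\rceil$ heads. We work in the unmasked setting of Anonymous (2026).

**Other simulations of networks.** Gu et al. (2026) realize maxout networks on compact sets with hardmax attention, and approximate them with softmax. Hu et al. (2026) approximate ReLU networks on compact sets by softmax attention. Lai & Sun (2026) and Hong et al. (2026) rely on ReLU layers to prepare the tokens for averaging. These constructions do not give an identity on all of $\mathbb R^{d\times n}$ for an arbitrary activation.

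**Origins of the tools.** Recovering data from any sufficiently large set of polynomial values is the principle of Reed & Solomon (1960). Our cyclic assignment of rows to heads is the wrap-around scheduling rule of McNaughton (1959). Scores that are linear in position, with one slope per head, appear in Press et al. (2022). Cordonnier et al. (2020) use positional heads to implement convolutions. Summing the units of a shallow network over successive layers is standard; see Kidger & Lyons (2020).

**Outline.** Section 2 recalls the model; Section 3 states the theorem and compares head counts; Appendix A fixes conventions; Appendix B contains the complete proof.

## 2 TRANSFORMER ARCHITECTURE

The model is that of Anonymous (2026, Definition 2.1), written token by token.

**Definition 2.1 (Positional transformer).** Let $\sigma:\mathbb R\to\mathbb R$. An *architecture* $\mathfrak a=(w,L,H,t,q)$ lists five positive integers: model width, depth, heads per block, head dimension, and feed-forward width. On an input $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, a transformer $T$ of this architecture maintains states $z_1,\dots,z_n\in\mathbb R^w$.

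*(i) Embedding layer.* Initially $z_i=E_{\rm in}x_i+p_i$, where $E_{\rm in}\in\mathbb R^{w\times d}$ and $p_i\in\mathbb R^w$.

*(ii) Encoder blocks.* Each of the $L$ blocks has its own parameters. It computes
$$
\mathrm{head}_{h,i}=\frac{\sum_{j=1}^n \exp\langle W_Q^hz_i,W_K^hz_j\rangle\,W_V^hz_j}{\sum_{j=1}^n \exp\langle W_Q^hz_i,W_K^hz_j\rangle},\qquad 1\le h\le H,\quad 1\le i\le n,
$$
and then performs, in this order, the updates
$$
z_i\leftarrow z_i+W_O(\mathrm{head}_{1,i};\dots;\mathrm{head}_{H,i}),\qquad
z_i\leftarrow z_i+B_2\,\sigma(B_1z_i+b_1)+b_2 .
$$
Here $W_Q^h,W_K^h,W_V^h\in\mathbb R^{t\times w}$, $W_O\in\mathbb R^{w\times Ht}$, $B_1\in\mathbb R^{q\times w}$, $b_1\in\mathbb R^q$, $B_2\in\mathbb R^{w\times q}$, and $b_2\in\mathbb R^w$.

*(iii) Readout.* After the last block, column $i$ of $T(X)$ is $R_dz_i$, where $R_d\in\mathbb R^{d\times w}$.

## 3 EXACT REALIZATION

### 3.1 The exact realization theorem

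The targets are families of shallow networks of hidden width $m\ge1$,
$$
\Phi_i(\xi)=C\,\sigma(A\xi+Di+b)+c,\qquad \xi\in\mathbb R^{nd},\quad 1\le i\le n, \tag{1}
$$
with $A\in\mathbb R^{m\times nd}$, $D,b\in\mathbb R^m$, $C\in\mathbb R^{d\times m}$, and $c\in\mathbb R^d$.

A *positional encoding* of dimension $g$ consists of vectors $\rho_1,\dots,\rho_n\in\mathbb R^g$, together with $a,\lambda\in\mathbb R^g$ such that
$$
\langle a,\rho_i\rangle=1,\qquad \langle\lambda,\rho_i\rangle=i,\qquad 1\le i\le n. \tag{2}
$$
The simplest example is $\rho_i=(1;i)$.

**Definition 3.1 (Effective resources).** Fix an encoding and an architecture with $s:=w-2d-g\ge1$. A *stage length* is any positive integer $G$ with
$$
GH\min\{t,d\}\ge nd. \tag{3}
$$
Given $G$, put
$$
(L_*,q_*):=\begin{cases}(L-G+1,\ q), & s\ge nd,\\[2pt] (\lfloor L/G\rfloor,\ \min\{q,s\}), & s<nd.\end{cases}
$$

The next theorem is proved in Appendix B.

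**Theorem 3.2 (Exact realization).** *Let $n\ge2$ and $d\ge1$, and let $\sigma:\mathbb R\to\mathbb R$ be any function. Take an encoding, an architecture $\mathfrak a$, and a stage length as in Definition 3.1, and let $1\le m\le L_*q_*$. Then every family (1) admits a transformer $T$ of architecture $\mathfrak a$ with*
$$
T(X)=\big(\Phi_1(\operatorname{vec}X),\dots,\Phi_n(\operatorname{vec}X)\big)\qquad\text{for all }X\in\mathbb R^{d\times n}.
$$
*Its parameters can be chosen with the following properties.*

*(a) The parameters $E_{\rm in}$, $p_i$, $R_d$, and the matrices $W_Q,W_K,W_V$ of each head are determined by $n,d,H,t,w$ and the encoding.*

*(b) With $m$, $\mathfrak a$, $G$, and the encoding fixed, all $W_O,B_1,b_1$ are affine functions of $(A,D,b)$, and all $B_2,b_2$ are linear functions of $(C,c)$.*

**Remark 3.3 (The original statement).** Theorem 3.2 of Anonymous (2026) is the case $G=\lceil n\lceil d/t\rceil/H\rceil$. This choice satisfies (3), because $\lceil d/t\rceil\min\{t,d\}\ge d$. The encodings allowed there satisfy (2), which is their conditions (C1) and (C2). Their further requirements, namely $g\le n$ and the existence of an invertible mixing matrix, are not needed here.

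**Remark 3.4 (Use in approximation theory).** Two later proofs in Anonymous (2026) use features of the construction in addition to the statement, and both features are present here. Its Theorem 5.6 adds an offset to each output token through the last $d$ coordinates of $p_i$. This is possible because our sublayers never read those coordinates. Its Proposition C.1 appends hidden layers to a feed-forward sublayer with preactivation $A\operatorname{vec}X+Di+b$. Our construction supplies this preactivation when $L=G=1$ and $m=q_*=q$.

### 3.2 Head counts

Condition (3) asks that $G$ blocks contain at least
$$
N_*:=\lceil nd/\min\{t,d\}\rceil\le n\lceil d/t\rceil
$$
heads in total.

**Example 3.5 (Three heads instead of four).** Let $n=2$, $d=3$, and $t=2$. The rows of $X$ give polynomials $P_1,P_2,P_3$ of degree at most one. Up to known factors, our first three heads return
$$
\big(P_1(1);P_2(1)\big),\qquad \big(P_3(2);P_1(2)\big),\qquad \big(P_2(3);P_3(3)\big).
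$$
Each polynomial is seen at two points, so $X$ is determined. The original construction uses four heads. For $H=3$ and $s<6$, the effective depth therefore rises from $\lfloor L/2\rfloor$ to $L$.

**Remark 3.6 (Sharpness of the count).** Suppose that a head takes its values from the embedded input, and that its attention weights $\pi_1,\dots,\pi_n$ at a given token do not depend on $X$. Its output there is $W_VE_{\rm in}\sum_j\pi_jx_j$ plus a constant, an affine function of $X$ of rank at most $\min\{t,d\}$. Hence fewer than $N_*$ such outputs cannot determine $X$. This bound concerns recovery of the input from fixed heads, and is not a lower bound for arbitrary transformers.

## A NOTATIONS

Semicolons stack vectors or matrices vertically, so that $\operatorname{vec}X=(x_1;\dots;x_n)$. We write $(M\ \ 0)$ for $M$ followed by zero columns. A zero block has the size that the context requires, and may be empty. The function $\sigma$ acts on vectors entry by entry, and $e_1=(1;0;\dots;0)\in\mathbb R^t$.

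The $r$th coordinate of $x\in\mathbb R^d$ is $x[r]$. **The index $r$ is read modulo $d$**, so that $x[r+d]=x[r]$.

## B PROOFS

### B.1 Polynomial interpolation

For $X\in\mathbb R^{d\times n}$ and positive integers $r,k$, define
$$
P_r(\zeta):=\sum_{j=1}^n x_j[r]\,\zeta^{j-1},\qquad
v_k(X):=\frac{\big(P_{(k-1)t+1}(k);\ \dots;\ P_{kt}(k)\big)}{1+k+\dots+k^{n-1}}\in\mathbb R^t .
$$
Thus $P_{r+d}=P_r$, and $v_k$ is linear in $X$.

**Lemma B.1 (Consecutive heads determine the input).** *Let $K$ be a finite set of consecutive positive integers with $|K|\min\{t,d\}\ge nd$. There are matrices $\Lambda_k\in\mathbb R^{nd\times t}$, $k\in K$, such that*
$$
\sum_{k\in K}\Lambda_k\,v_k(X)=\operatorname{vec}X\qquad\text{for all }X\in\mathbb R^{d\times n}.
$$

*Proof.* We need a linear left inverse of $X\mapsto(v_k(X))_{k\in K}$, so it suffices to show that this map is injective. Suppose that $v_k(X)=0$ for all $k\in K$, and fix $r$.

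If $t\ge d$, then $P_r(k)$ occurs in every $v_k$, and $|K|\ge n$. If $t<d$, the subscripts occurring in the $v_k$ form $|K|t\ge nd$ consecutive integers. At least $n$ of them are congruent to $r$ modulo $d$, and these belong to different $k$, since they are at least $d>t$ apart.

In both cases $P_r$ has $n$ distinct zeros and degree less than $n$, so $P_r=0$. As $r$ was arbitrary, $X=0$. ∎

### B.2 Proof of the exact realization theorem

*Proof of Theorem 3.2.* Put $\xi=\operatorname{vec}X$. Since $L_*q_*\ge m\ge1$, we have $L\ge G$. After adding hidden units with zero weights, we can split (1) into $L_*$ groups of $q_*$ units:
$$
\Phi_i(\xi)=c+\sum_{u=1}^{L_*}C_{(u)}\,\sigma\big(A_{(u)}\xi+D_{(u)}i+b_{(u)}\big). \tag{4}
$$

*Embedding, heads, and readout.* Write a state as
$$
z=(x;\rho;y;o)\in\mathbb R^d\times\mathbb R^g\times\mathbb R^s\times\mathbb R^d .
$$
The embedding starts token $i$ at $(x_i;\rho_i;0;0)$, and the readout returns $o$. Attention will write only to $y$, and the feed-forward sublayers only to $o$, so $x$ and $\rho$ never change.

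Number the heads $k=1,\dots,LH$, block after block, and set
$$
W_Q^kz=\langle a,\rho\rangle\,e_1,\qquad
W_K^kz=(\log k)\langle\lambda,\rho\rangle\,e_1,\qquad
W_V^kz=\big(x[(k-1)t+1];\dots;x[kt]\big).
$$
These choices satisfy (a). By (2), head $k$ gives position $j$ the score $j\log k$, and hence the weight $k^{j-1}/(1+k+\dots+k^{n-1})$. Its output at every token is therefore $v_k(X)$.

*Output projections.* In the block containing head $k$, let the $t$ columns of $W_O$ that multiply this head be $(0;0;O_k;0)$, with $O_k\in\mathbb R^{s\times t}$. At every token, the feed-forward sublayer of block $\ell$ then finds in $y$ the vector
$$
y_\ell=\sum_{k\le\ell H}O_k\,v_k(X).
$$
For $u\le L/G$, call blocks $(u-1)G+1,\dots,uG$ *stage $u$*. By (3), Lemma B.1 applies to the $GH$ heads of each stage. Fix the resulting matrices $\Lambda_k$, which do not depend on the target. Choose the $O_k$ as follows, setting all those not mentioned to zero.

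- If $s\ge nd$, take $O_k=(\Lambda_k;0)$ in stage $1$. Then $y_\ell=(\xi;0)$ for all $\ell\ge G$. Put $\ell_u=G+u-1$ and $\Gamma_u=(A_{(u)}\ \ 0)$.
- If $s<nd$, take $O_k=\big((A_{(u)}-A_{(u-1)})\Lambda_k;0\big)$ in stage $u$, for $1\le u\le L_*$, where $A_{(0)}=0$. This fits because $q_*\le s$. The sum telescopes to $y_{uG}=(A_{(u)}\xi;0)$. Put $\ell_u=uG$ and $\Gamma_u=(I_{q_*}\ \ 0)$.

In both cases $1\le\ell_1<\dots<\ell_{L_*}\le L$, and
$$
\Gamma_u\,y_{\ell_u}=A_{(u)}\xi. \tag{5}
$$

*Feed-forward sublayers.* In block $\ell_u$, use the first $q_*\le q$ hidden units by setting
$$
B_1z=\big(\Gamma_uy+D_{(u)}\langle\lambda,\rho\rangle;\ 0\big),\qquad
b_1=(b_{(u)};0),\qquad
B_2=\big(0;\,0;\,0;\,(C_{(u)}\ \ 0)\big).
$$
In block $L$, set $b_2=(0;0;0;c)$. All other feed-forward parameters are zero. By (2) and (5), the hidden units of block $\ell_u$ add the $u$th summand of (4) to the part $o$ of token $i$. The only other contribution to $o$ is the final bias $c$. Hence the readout at token $i$ is $\Phi_i(\xi)$.

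*Dependence on the parameters.* Each $O_k$ is constant or linear in $A$. Each $B_1$ is affine in $(A,D)$, and $b_1$, $B_2$, $b_2$ are linear in $b$, $C$, $c$, respectively. This proves (b). ∎
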